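# Secure Channel Synthesis on Arbitrary Noiseless Networks: Key Rate Equals Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network observe correlated i.i.d. inputs over finite alphabets, communicate over noiseless links in a fixed order, and must produce outputs with a prescribed i.i.d. joint law. All nodes share a secret key. The traffic on each of a given family of link sets must be independent of the inputs and outputs, up to vanishing total variation. We prove that in every such network the secure rate region coincides with the leakage region: the key rate needed is the rate of information leaked by the best unsecured code with unlimited public randomness. For independent inputs and unrestricted communication, we give a single-letter formula for the least key rate, with bounded alphabets when all links are tapped. For a single source with all links tapped, we express the whole region through empirical coordination. We also extend the equivalence to noisy networks under weak secrecy, and solve the three-node cascade whose first link is hidden.

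## I. Introduction

The subject of this paper is the cost of secrecy in channel synthesis, also called strong coordination [2], [3]. Separated nodes must produce sequences that are close in total variation to i.i.d. samples of a target distribution. In the secure version, this must remain true for an eavesdropper who reads the messages but lacks the key.

For two nodes, the tradeoff between communication and common randomness was found by Cuff [3] and Bennett et al. [4], building on Wyner [5]. Satpathy and Cuff [1] solved the secure problem on a cascade with one source and every link tapped, and proposed it as a first step toward general networks. Their scheme lets the first node choose all messages from one superposition codebook. When one of two links is hidden from the eavesdropper, their bounds do not meet.

Related work has also proceeded one topology at a time. It covers lines without secrecy [6], secrecy games on a cascade [7], two interactive terminals [8], a wiretap channel [9], and a multiple-access wiretap channel [10]. These results are tight in special cases. General topologies with families of tapped link sets have been studied for message transmission [11].

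We allow any topology of noiseless links, any number of correlated sources, interaction, and any family of tapped sets. Theorem 1 states that one bit of key removes exactly one bit of leakage, for all eavesdroppers at once and at no cost in link rates. An exchange of this kind appears for equivocation on the cascade in [7]. In general no node knows all the messages, so there is no single codebook for the key to randomize. One-time pads are too expensive, because they pay again each time the same information crosses a tapped link.

Our scheme uses the key to permute time. Permutation ciphers are classical. Kang and Liu [12] showed that one built from random permutations hides everything about a source except its type. Yu, Li and Li [13] used the fact that it preserves joint types, and Weinberger and Merhav [14] built secure lossy codes from permuted copies of a code. We apply such a cipher around an arbitrary network code, at a key rate equal to that code's leakage. The remaining difficulty is that the joint type still leaks, and no node knows it. We hide it among simulated transcripts, in the spirit of dummy traffic in anonymous communication.

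Throughout, alphabets are finite, every node holds the key, and private randomness is free. Theorem 1 is an equivalence between two coding problems and does not give a single-letter region for every network. Theorems 2, 3 and 5 give explicit characterizations under further assumptions.

## II. Main Result

### A. Notation

Logarithms are binary and $[m]=\{1,\dots,m\}$. Total variation is $\|P-P'\|=\frac12\sum_x|P(x)-P'(x)|$, and $Q^n$ is the $n$-fold product of $Q$. For a set $A$ of indices, $M_A=(M_e)_{e\in A}$. The vector of letter counts of a sequence $s^n$ is $\tau(s^n)$, which we call its type. Markov chains are written $X-Y-Z$.

### B. Problem-Specific Definitions

A *network* has a finite set $\mathcal N$ of nodes and links $1,\dots,m$, used once each in this order. A link has one sender and a set of receivers. Links may repeat, so any fixed number of rounds of interaction is included.

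Node $v$ observes $X_v^n$ and produces $Y_v^n$, either of which may be constant. Put $X=(X_v)$, $Y=(Y_v)$ and $S=(X,Y)$. The target is a law $Q$ for $S$, and $X^n\sim Q_X^n$. Let $d$ be the alphabet size of $S$ and $q$ the smallest positive value of $Q$. A nonempty family $\mathcal A$ of subsets of $[m]$ lists the link sets that may be tapped.

**Definition 1.** A *code* of length $n$ has a finite-valued variable $W$, independent of $X^n$ and known to all nodes. The *view* of a node consists of $W$, its input, and the messages it has sent or received so far. Each message $M_e\in\mathcal M_e$ is drawn from a law determined by its sender's view. Each output $Y_v^n$ is drawn from a law determined by the final view of $v$. The code has link rates $R=(R_1,\dots,R_m)$ if $|\mathcal M_e|\le2^{nR_e}$ for every $e$.

Letting nodes remember private random bits adds nothing. Given the history, these bits are independent across nodes with laws determined by the views, so they can be redrawn at each step.

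**Definition 2.** The *secure synthesis region* $\mathcal C$ is the closure of the set of $(R_0,R)$ for which there are codes of every length $n$ with link rates $R$, with $W=K$ uniform on at most $2^{nR_0}$ values, and with
$$\lim_{n\to\infty}\|P_{S^nM_A}-Q^nP_{M_A}\|=0\qquad\text{for all }A\in\mathcal A.\tag{1}$$

**Definition 3.** The *leakage region* $\mathcal L$ is the closure of the set of $(L,R)$ for which there are codes of every length $n$ with link rates $R$, with no limit on $W$, and with
$$\|P_{S^n}-Q^n\|\to0,\qquad \limsup_{n\to\infty}\ \max_{A\in\mathcal A}\ \frac1n I(S^n;W,M_A)\le L.\tag{2}$$

In Definition 3 the nodes share no secret, since the eavesdropper is given $W$.

### C. Main Result

**Theorem 1.** For every network, every $Q$ and every $\mathcal A$,
$$\mathcal C=\mathcal L.$$

Let $R_0^*$ be the infimum of key rates at which (1) can be met when message alphabets are finite but otherwise unrestricted. Let $D_\epsilon$ be the set of codes of length one with $\|P_S-Q\|\le\epsilon$.

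**Theorem 2.** If the inputs $X_v$ are mutually independent, then for every network and every $\mathcal A$,
$$R_0^*=\lim_{\epsilon\downarrow0}\ \inf_{D_\epsilon}\ \max_{A\in\mathcal A}\ I(S;W,M_A).\tag{3}$$
Suppose also that $\mathcal A=\{[m]\}$ and $R_0^*<\infty$. Then $R_0^*$ is the minimum of $I(S;W,M)$ over codes in $D_0$ with
$$|\mathcal W|\le d+1,\qquad |\mathcal M_e|\le|\mathcal X||\mathcal W|\prod_{f<e}|\mathcal M_f|+d+1,$$
and $(R_0^*,R)\in\mathcal C$ for some finite $R$.

Call a network *single-source* if only one node has an input, that node has no output, and every other node can be reached from it along links in increasing order.

For such a network, consider a law $P_{XU}$ where $U=(U_v)$ has one component for each non-source node. Write $(R_s,R)\in\mathcal E(P_{XU})$ if, for every $\delta>0$ and all large $n$, some deterministic code with constant $W$ and outputs $U_v^n$ has these properties:

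- its link rates are $R_e+\delta$;
- the transcript $M$ takes at most $2^{n(R_s+\delta)}$ values;
- with probability at least $1-\delta$, the empirical law of $(X^n,U^n)$ is within $\delta$ of $P_{XU}$.

This is empirical coordination [2] on the same network, with one extra link of rate $R_s$ placed in front of the source.

**Theorem 3.** For a single-source network with $\mathcal A=\{[m]\}$, the region $\mathcal C$ is the closure of the set of $(R_0,R)$ such that
$$(R_s,R)\in\mathcal E(P_{XU}),\qquad R_0\ge R_s+I(Y;U|X)\tag{4}$$
for some $R_s$ and some finite-alphabet law $P_{XU}\prod_vP_{Y_v|U_v}$ with $P_{XY}=Q$.

Theorem 1 is proved in Sections IV and V. The other proofs are in the Appendix.

### D. Remarks

Theorem 1 separates coding from encryption. One may design any code, account for its leakage by a mutual information, and secure it afterwards. A single key handles every tapped set, at the largest of their leakages.

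On the fully tapped cascade of [1], formula (3) is the multivariate Wyner common information. In general it is an external information cost in the sense of [16]. Information cost measures amortized communication for two parties [17]. By Theorem 2 it measures amortized key in every network with independent inputs.

Theorem 3 explains why the secure cascade is tractable. For three nodes, empirical coordination needs $R_1\ge I(X;U_2,U_3)$ and $R_2\ge I(X;U_3)$ [2, Theorem 5]. The first message determines the transcript, so the best $R_s$ is $I(X;U)$. Then (4) reads $R_0\ge I(S;U)$, which recovers [1, Theorem 1].

Taking $U=Y$ in Theorem 3 shows that, in single-source networks, link rates that permit empirical coordination also permit secure strong coordination, given enough key. This is the relation conjectured in [2], for this class of networks.

### E. Task Assignment Example

Consider a cascade of $h$ nodes, where link $i$ goes from node $i$ to node $i+1$. Let $S_{\le i}$ and $S_{>i}$ be the parts of $S$ on the two sides of link $i$.

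**Corollary 1.** Let the inputs be independent. Suppose a code of length one with constant $W$ generates $Q$ exactly, and each of its messages $U_i$ is both a function of $S_{\le i}$ and a function of $S_{>i}$. Then $R_0^*=\max_AH(U_A)$, and $\mathcal C$ contains all rates with
$$R_0\ge\max_{A\in\mathcal A}H(U_A),\qquad R_i\ge H(U_i)\quad(1\le i<h).\tag{5}$$
If each $U_i$ is also a function of $X$, then (5) is the whole region.

In the task assignment problem of [1] with $h$ tasks, the nodes take distinct tasks uniformly at random, and nature chooses the first. Let $U_i$ be the set of tasks taken by nodes $1,\dots,i$. If any $t$ links may be tapped, then
$$R_0^*=\max_{\substack{h_0+\dots+h_t=h\\ h_j\ge1}}\ \log\frac{h!}{h_0!\cdots h_t!}=h\log(t+1)-O(t\log h).$$
For fixed $t$ and large $h$, padding $t$ central links of this protocol would cost about $th$ bits. For $h=3$ the formula gives $\log6$ when $t=2$, as in [1]. It gives $\log3$ when $t=1$, even if the nodes do not know which link is tapped.

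For an example with many sources, let each node observe a fair bit and output the integer running sum $U_i=X_1+\dots+X_i$. Then (5) is the exact region for every $\mathcal A$. With all links tapped, $h-1$ bits of key protect about $\frac h2\log h$ bits of unavoidable traffic.

## III. Variations on Network Channel Synthesis

### A. Noisy Networks

Replace the links by a discrete memoryless channel with an input and an output at each node and an output for each of finitely many eavesdroppers. The channel is used at most $\kappa n$ times, and nodes choose their channel inputs causally. Let $M_A$ now denote everything received by eavesdropper $A$. Let $\mathrm{Sym}(P_{S^nM_A})$ be the law obtained by applying an independent uniform permutation to $S^n$.

**Theorem 4.** The set of $(R_0,\kappa)$ for which a uniform key of rate $R_0$ permits
$$\|P_{S^n}-Q^n\|\to0,\qquad \max_A\tfrac1nI(S^n;M_A)\to0$$
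has the same closure as the set of $(L,\kappa)$ for which (2) can be met. The closure is unchanged if we also require $\|P_{S^nM_A}-\mathrm{Sym}(P_{S^nM_A})\|\to0$ for all $A$.

Thus only the joint type can leak. We do not claim (1) for noisy networks.

### B. No Secrecy on Link 1

Return to the three-node cascade of [1], with $S=(X,Y_2,Y_3)$ and $\mathcal A=\{\{2\}\}$. The inner and outer bounds of [1, Theorem 2] differ by the term $I(X;V)$ below. The inner bound is the true region.

**Theorem 5.** For this cascade, $\mathcal C$ is the set of rates with
$$R_1\ge I(X;U,V),\qquad R_2\ge I(X;V),\qquad R_0\ge I(S;V),$$
$$R_0+R_1\ge I(S;U,V)+I(X;V)$$
for some $U,V$, each taking at most $d+3$ values, such that $S\sim Q$, $X-(U,V)-Y_2$ and $(X,Y_2,U)-V-Y_3$.

## IV. Achievability Proof of Theorem 1

### A. Total Variation Properties

Total variation does not increase under a channel and is subadditive over independent factors. We need two more standard facts.

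**Lemma 1.** If two laws of $(B,Z)$ are at distance $\epsilon$ and $B$ takes at most $b$ values, then their values of $H(B|Z)$ differ by at most $\epsilon\log b+1$.

*Proof.* Write the laws as $(1-\epsilon)P_0+\epsilon P_1$ and $(1-\epsilon)P_0+\epsilon P_2$. Conditioning on the mixture component lowers each entropy by between $0$ and $1$. The conditioned entropies differ by at most $\epsilon\log b$. ∎

**Lemma 2.** Let $\tau_j$ be the type of $j$ i.i.d. letters from $Q$. Let $u$ be an integer vector with zero sum, supported on the support of $Q$. The laws of $\tau_j$ and $\tau_j+u$ are at distance at most $\|u\|_1/(2\sqrt{jq})$.

*Proof.* Let $Q(a)>0$ and let $\mathbf e_a$ be the corresponding unit vector. The law of $\tau_j+\mathbf e_a$ has density $\tau(a)/((j+1)Q(a))$ with respect to that of $\tau_{j+1}$. By Cauchy–Schwarz these laws are within $1/(2\sqrt{jq})$. A shift by $\mathbf e_a-\mathbf e_{a'}$ therefore costs at most $1/\sqrt{jq}$, and $u$ is a sum of $\|u\|_1/2$ such shifts. ∎

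### B. Soft-Covering

We state the soft-covering argument of [3], [5] in a form that applies to random permutations.

**Lemma 3.** Let $(\Phi_j,\Phi'_j)$, $j\in[J]$, be i.i.d., where $\Phi_j$ is a random probability law on a finite set. Suppose that $0\le\Phi_j'\le\min(\Phi_j,\Lambda\nu)$ for a fixed law $\nu$, and that $\Phi'_j$ has expected mass at least $1-\rho$. Then
$$\mathbb E\Big\|\frac1J\sum_j\Phi_j-\mathbb E\Phi_1\Big\|\le\rho+\frac12\sqrt{\Lambda/J}.$$

*Proof.* The parts $\Phi_j-\Phi_j'$ contribute at most $\rho$. At each point $x$, the average of the $\Phi'_j(x)$ has variance at most $\Lambda\nu(x)\mathbb E\Phi_1(x)/J$. Sum the standard deviations and apply Cauchy–Schwarz. ∎

To estimate $\rho$, we use the following bound. If $B$ takes at most $b$ values, then for any finite-valued $Z$,
$$\mathbb E\Big[\Big(\log\frac{P(B|Z)}{P(B)}\Big)^2\Big]\le2(\log b+3)^2.\tag{6}$$
Indeed, $-\log P(B)$ and $-\log P(B|Z)$ are nonnegative, and each exceeds $\log b+u$ with probability at most $2^{-u}$.

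### C. Construction of Idealized Distribution

Fix *base codes* with link rates $R$ that satisfy (2). Put $\epsilon_n=\|P_{S^n}-Q^n\|$.

The law $P_{S^n}$ and the entropies $H(S^n|W,M_A)$ are averages over the value of $W$. By Carathéodory's theorem we can preserve them with $|\mathcal W|\le d^n+|\mathcal A|$. The record $\Gamma=(W,M)$ then takes at most $2^{cn}$ values, where $c=\log(d+|\mathcal A|)+\sum_eR_e$. Write $\Gamma_A=(W,M_A)$.

Define the idealized law of one block by
$$\Upsilon_{S^n\Gamma}=Q^nP_{\Gamma|S^n},$$
with the conditional chosen arbitrarily where $P_{S^n}$ vanishes. Then $\|\Upsilon-P\|=\epsilon_n$. Fix $\delta>0$ with $1/\delta$ an integer. By Lemma 1, $I_\Upsilon(S^n;\Gamma_A)\le n(L+\delta)$ for all $A$ and all large $n$.

**Cells.** Fix $\eta\in(0,1)$. Cut $[-1/\eta,1/\eta]^d$ into cubes of side at most $\eta$, and add its complement as one more cell. The number $k$ of cells does not depend on $n$. The cell of a block is the one containing $\xi=(\tau(S^n)-nQ)/\sqrt n$. Let $\mu_j$ be the mean of $\tau(S^n)$ under $\Upsilon$ given cell $j$.

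The binomial fourth moment gives
$$\mathbb E\|\xi\|_2^4\le d\sum_a\big(3Q(a)^2+Q(a)\big)\le4d.$$
Hence the outer cell contributes at most $4d\eta^2$ to $\mathbb E\|\xi\|_2^2$. Each cube has squared diameter at most $d\eta^2$. Since conditional means minimize squared error,
$$\mathbb E_\Upsilon\|\tau(S^n)-\mu_{\rm cell}\|_2^2\le5d\eta^2n.\tag{7}$$

**The scheme.** Let $N$ be a multiple of $k/\delta$, and put
$$r=\delta N/k,\qquad \ell=(1+\delta)Nn,\qquad J=\lfloor2^{Nn(L+3\delta)}\rfloor.$$
Draw a list of independent uniform permutations $\pi_1,\dots,\pi_J$ of $[\ell]$. The new code has length $\ell$. For now, all the random choices below are shared by all nodes, apart from the private draws inside the base code.

1. *Permute.* Let $K_1$ be uniform on $[J]$. Each node applies $\pi_{K_1}^{-1}$ to its input and cuts the result into $N$ *open* blocks and $\delta N$ *sealed* blocks of length $n$. The base code is run on every block, with an independent copy of $W$. Each node finally applies $\pi_{K_1}$ to its output.
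2. *Seal.* The messages of sealed blocks are sent under one-time pads, with a separate pad for each block and link.
3. *Draw decoys.* For each cell $j$ of positive probability, draw $D_j$ uniformly from $\{0,\dots,r-1\}$. Then draw $D_j$ *decoy* records from the law of $\Gamma$ under $\Upsilon$ given cell $j$. All these draws are independent.
4. *Shuffle.* Give each link $(1+\delta)N$ further slots. Place the open blocks and decoys in the first $N+\sum_jD_j$ slots, in a uniformly random order common to all links. An occupied slot carries the unencrypted message of its block or decoy. The other slots carry a constant.

Let $\bar W$ be the list of the $W$-components of the occupied slots, in slot order. Let $G$ consist of $D$, the order, the decoy messages, and the pads and $W$-values of the sealed blocks. Given the permutation list, the nodes need only $(K_1,\bar W,G)$. We give the eavesdropper
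$$Z_A=(\bar W,\ \text{everything sent on the links in }A).$$

Let $S'$ be the concatenation of the inputs and outputs of the open and sealed blocks, so that $S^\ell=\pi_{K_1}S'$. Because the input is i.i.d., $(S',Z_A)$ is independent of $K_1$ and the permutation list.

Extend $\Upsilon$ to the whole scheme by letting the pairs $(S^n,\Gamma)$ of the open and sealed blocks be i.i.d. from $\Upsilon_{S^n\Gamma}$. This changes the law of $(S',Z_A)$ by at most $(1+\delta)N\epsilon_n$. Below, $o(1)$ refers to $n\to\infty$ with $\delta,\eta,N$ fixed.

### D. Total Variation Analysis

**Step 1: The type is hidden.** We claim that
$$\|\Upsilon_{\tau(S')Z_A}-\Upsilon_{\tau(S')}\Upsilon_{Z_A}\|\le2\beta+o(1),\qquad \beta=\frac{k\sqrt{2k}}{\delta\sqrt N}+\frac{2d\eta}{\sqrt{\delta q}}.\tag{8}$$

Let $F$ be the list of full records $\Gamma$ in the occupied slots. The variable $Z_A$ is a function of $F$ and the padded messages, and the latter are independent of $(S',F)$. It therefore suffices to prove (8) with $F$ in place of $Z_A$.

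Let $C_j$ count the open blocks in cell $j$. Given $(C,D)$, the cells of the occupied slots form a uniform arrangement with counts $C+D$. Given these cells, the records are independent, with the same conditional law for open blocks as for decoys. Hence $C-(C+D)-F$.

Let $C'$ be an independent copy of $C$. Shifting $D$ by an integer vector $u$ changes its law by at most $\|u\|_1/r$. Comparing $(C,C+D)$ with $(C,C'+D)$ gives
$$\|\Upsilon_{CF}-\Upsilon_C\Upsilon_F\|\le\frac{\mathbb E\|C-C'\|_1}{r}\le\frac{\sqrt{2kN}}r=\frac{k\sqrt{2k}}{\delta\sqrt N}.\tag{9}$$

Next write $\tau(S')=\tau_o+\tau_s$, the sum of the types of the open part and the sealed part. Round the coordinates of $\sum_jC_j\mu_j$ up or down to obtain an integer vector $t(C)$ with sum $Nn$. The deviations in (7) are independent across blocks and have mean zero, so
$$\mathbb E\|\tau_o-t(C)\|_1\le d\eta\sqrt{5Nn}+d.$$

The vector $\tau_s$ is the type of $\delta Nn$ i.i.d. letters and is independent of $(\tau_o,C,F)$. By Lemma 2, the laws of $(\tau_o+\tau_s,F)$ and $(t(C)+\tau_s,F)$ are within $2d\eta/\sqrt{\delta q}+o(1)$.

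Together with (9), this puts the law of $(\tau(S'),F)$ within $\beta+o(1)$ of a product whose second factor is $\Upsilon_F$. Replacing the first factor by $\Upsilon_{\tau(S')}$ at most doubles the distance. This proves (8).

**Step 2: The leakage concentrates.** Put
$$\Lambda=2^{Nn(L+2\delta)},\qquad \rho=\frac{2(\log d+3)^2}{N\delta^2}.$$
The information densities between $S^n$ and $\Gamma_A$ in the open blocks are i.i.d. with mean at most $n(L+\delta)$. By (6) and Chebyshev's inequality, their sum exceeds $\log\Lambda$ with probability at most $\rho$.

The variable $Z_A$ is produced from the open records $\Gamma_A$ using the decoys, the order and the padded messages. These are jointly independent of the open and sealed blocks. Discarding the event above therefore leaves a measure $\Upsilon'\le\Upsilon_{S'Z_A}$ of mass at least $1-\rho$ such that
$$\Upsilon'(s,z)\le\Lambda\,Q^\ell(s)\,\Upsilon_{Z_A}(z).\tag{10}$$

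**Step 3: The permutation hides the rest.** Let $\Phi_j$ and $\Phi'_j$ be the images of $\Upsilon_{S'Z_A}$ and $\Upsilon'$ under $(s,z)\mapsto(\pi_js,z)$. The law $\nu=Q^\ell\Upsilon_{Z_A}$ is invariant under these maps. By (10) and Lemma 3,
$$\mathbb E\|\Upsilon_{S^\ell Z_A}-\mathrm{Sym}(\Upsilon_{S'Z_A})\|\le\rho+o(1),\tag{11}$$
where the expectation is over the permutation list.

Under both $\mathrm{Sym}(\Upsilon_{S'Z_A})$ and $\nu$, the sequence is uniform on its type class given its type and $Z_A$. The distance between these two laws is therefore the left side of (8). Returning from $\Upsilon$ to the operational law $P$ gives
$$\sum_{A\in\mathcal A}\mathbb E\|P_{S^\ell Z_A}-Q^\ell P_{Z_A}\|\le|\mathcal A|(\rho+2\beta)+o(1).\tag{12}$$

**Step 4: The shared randomness fits in the key.** Each $Z_A$ contains $\bar W$. So the left side of (12) is the average, over the list and $\bar W$, of the sum of the errors in (1) given these variables. Fix a list and a value $\bar w$ for which that sum is at most its average.

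Given $\bar W=\bar w$, the variable $G$ is independent of the input and of $K_1$. It takes at most $c_N2^{2c\delta Nn}$ values, where $c_N$ does not depend on $n$. A uniform variable on $b$ values can generate any law on $g$ values to within $g/b$. Thus $(2c+1)\delta Nn$ key bits generate $G$ with error $o(1)$.

The code now uses at most $Nn(L+(2c+4)\delta)$ key bits and sends at most $(1+2\delta)NnR_e$ bits on link $e$. For a length that is not a multiple of $(1+\delta)N$, append a bounded number of artificial input letters and discard their outputs. These letters can be drawn from $O(\log\ell)$ further key bits with error $o(1)$.

For all large lengths, the rates are at most $L+(2c+4)\delta$ and $(1+\delta)R$, whatever $\eta$ and $N$ are. Choosing $\eta$ small and then $N$ large makes $\rho+2\beta$ arbitrarily small, so a diagonal sequence of codes satisfies (1) at these rates. Letting $\delta\downarrow0$ proves $\mathcal L\subseteq\mathcal C$. ∎

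### E. Comment on Achievability

The decoys hide the coarse value of the type, the sealed blocks hide its fine value, and the permutation hides the sequence within its type class. No node ever computes the joint type. The number of blocks does not depend on $n$, which is why the base error $\epsilon_n$ may vanish arbitrarily slowly.

## V. Converse Proof of Theorem 1

Suppose that (1) holds. Taking marginals gives $\|P_{S^n}-Q^n\|\to0$. Under $Q^nP_{M_A}$ the variables $S^n$ and $M_A$ are independent, so Lemma 1 gives $I(S^n;M_A)=o(n)$. Therefore
$$I(S^n;K,M_A)\le I(S^n;M_A)+H(K)\le nR_0+o(n).\tag{13}$$
The same codes satisfy (2) with $W=K$ and $L=R_0$, so $\mathcal C\subseteq\mathcal L$. ∎

The bound (13) does not depend on the sizes of the messages.

## VI. Summary

In any noiseless network with a key shared by all nodes, the key rate for secure synthesis equals the leakage of unsecured synthesis. For independent inputs and unrestricted communication, the least key rate has a single-letter formula. For a fully tapped single-source network, the entire problem reduces to empirical coordination.

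We have not bounded the alphabets in (3) for general tapped families. Nor have we obtained a single-letter region for the cascade whose second link is hidden, or treated keys held by only some of the nodes.

## Appendix

### 1) Proof of Theorem 2

Let $\lambda$ denote the right side of (3).

*Achievability.* We hide the true execution among false ones, an idea related to Rivest's chaffing [15]. Assume $\lambda<\infty$ and fix $\delta>0$. For each $n$, take a code in $D_{1/n^2}$ whose leakages are at most $\lambda+\delta$. Then $\|P_S^n-Q^n\|\le1/n$.

Run $J=\lfloor2^{n(\lambda+3\delta)}\rfloor$ executions of its $n$-fold repetition, with independent public copies of $W$. Let $K$ be uniform on $[J]$. Execution $K$ uses the true inputs and supplies the outputs. In every other execution, each node draws its input privately from $Q_{X_v}^n$. Because the inputs are independent, the executions are i.i.d. and independent of $K$.

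Given all the public variables and all messages on $A$, the law of $S^n$ is $\frac1J\sum_j\Phi_j$. Here $\Phi_j$ is the posterior of the $j$th execution's sequence given its own public variables and messages on $A$.

Apply Lemma 3 with $\nu=P_S^n$, with $\Lambda=2^{n(\lambda+2\delta)}$, and with $\Phi_j'$ the restriction of $\Phi_j$ to $\{\Phi_j\le\Lambda\nu\}$. By (6) we may take $\rho=2(\log d+3)^2/(n\delta^2)$, regardless of the message alphabets. The sum over $A$ of the errors in (1), averaged over the public variables, thus tends to zero. Fixing these variables gives $R_0^*\le\lambda+3\delta$.

*Converse.* We use the direct-sum embedding of [16]. Given a code satisfying (1), let $T$ be uniform on $[n]$ and put $W=(K,T)$. Each node places its single input letter in position $T$, draws its other letters privately, runs the code, and outputs letter $T$. Independence of the inputs makes this an exact simulation. The resulting code of length one lies in $D_{o(1)}$. By Lemma 1 and (13),
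$$I(S_T;W,M_A)\le H(S_T)-\tfrac1nH(S^n|K,M_A)=\tfrac1nI(S^n;K,M_A)+o(1)\le R_0+o(1).$$
Hence $\lambda\le R_0^*$.

*Cardinality.* Let $\mathcal A=\{[m]\}$. Reduce $W$ to $d+1$ values as in Section IV-C. Then treat the links in order. For link $e$, multiply the sender's kernel by weights $\alpha(m_e)\ge0$.

Keeping the kernel normalized imposes one linear equation for each view, hence at most $|\mathcal X||\mathcal W|\prod_{f<e}|\mathcal M_f|$ equations. The joint law becomes $\alpha(m_e)P(s,w,m)$. The posterior of $S$ given $(W,M)$ is unchanged, so preserving $P_S$ and $H(S|W,M)$ imposes $d+1$ more linear equations.

This system has the nonnegative solution $\alpha\equiv1$. It therefore has one whose support is no larger than the number of equations, which gives the stated bound.

Codes with these alphabets form a compact set, so the limit in (3) is attained in $D_0$. Repeating a minimizer satisfies (2) with $L=\lambda$ and $R_e=\log|\mathcal M_e|$. Theorem 1 then gives $(\lambda,R)\in\mathcal C$. ∎

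### 2) Proof of Theorem 3

*Achievability.* Take empirical codes for $(R_s,R)$ with $\delta$ tending to zero slowly. Let $W$ be a uniform permutation, and run the code on $X'=WX^n$. The source can compute the resulting sequence $u^n$ in advance.

The source also draws $\hat U^n$ by passing $X'$ through $P_{U|X}$. It changes $u^n$ in as few positions as possible so that $(X',u^n)$ has the joint type of $(X',\hat U^n)$. Both empirical laws approach $P_{XU}$ and have the same $X$-marginal, so $o(n)$ changes suffice with probability tending to one.

The list of changes takes $o(n)$ bits and is forwarded to all nodes. It is replaced by an empty list if it is too long. Each node corrects its sequence, applies $W^{-1}$ to obtain $U_v^n$, and passes this through $P_{Y_v|U_v}$.

Without the limit on the list, $(X^n,U^n)$ would have the type distribution of $P_{XU}^n$. It would also be uniform on each type class, because $W$ is independent of $X'$ and of the corrected sequence. Its law would therefore be exactly $P_{XU}^n$.

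With the limit, $(X^n,U^n,Y^n)$ is within $o(1)$ of i.i.d. By Lemma 1,
$$I(S^n;W,M)\le H(M)+I(Y^n;U^n|X^n)\le n\big(R_s+I(Y;U|X)\big)+o(n).$$
Theorem 1 completes this direction.

*Converse.* We use the strong functional representation lemma [18, Theorem 1]. For any finite-valued pair $(V,B)$, it provides a finite-valued $W'$ independent of $V$ such that $B$ is a function of $(V,W')$ and $I(V;W'|B)\le\log(I(V;B)+1)+4$.

Take codes satisfying (1). Apply the lemma to $(V_e,M_e)$, where $V_e$ is the sender's view before link $e$. Generate the messages from the resulting variables $W_1,\dots,W_m$, chosen independent of each other and of $(X^n,K)$. The law of $(S^n,K,M)$ is unchanged. Given this triple, the $W_e$ are independent with laws $P_{W_e|V_eM_e}$. Hence
$$I(S^n;W_1,\dots,W_m|K,M)\le\sum_e\big[H(W_e|M_e)-H(W_e|V_e,M_e)\big]=O(\log n).$$

Put $W=(K,W_1,\dots,W_m)$, so that $M$ is a function of $(X^n,W)$. Let $p_{v,t}$ be the law of $Y_{v,t}$ given the final view of $v$. From (13) and Lemma 1,
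$$\begin{aligned}nR_0+o(n)&\ge I(S^n;W,M)\\&=H(M|W)+H(Y^n|X^n)-H(Y^n|X^n,W,M)\\&\ge H(M|W)+nH_Q(Y|X)-\sum_{v,t}\mathbb EH(p_{v,t})-o(n).\end{aligned}\tag{14}$$

Fix an integer $a$. Let node $v$ form $U_{v,t}$, the empirical law of $a$ private samples from $p_{v,t}$, and define $P_{Y_v|U_v}(\cdot|u)=u$. The alphabet of $U_v$ depends only on $a$ and the alphabet of $Y_v$.

Given $(X^n,W,M)$, the $U_{v,t}$ are independent with means $p_{v,t}$. So for a uniform time $T$, passing $(X_T,U_T)$ through the channels $P_{Y_v|U_v}$ yields the law of $S_T$. By uniform continuity of entropy, the expected entropy of the distribution $U_{v,t}$ is at least $\mathbb EH(p_{v,t})-\delta_a$, where $\delta_a\to0$ as $a\to\infty$.

Pass to a subsequence along which $P_{X_TU_T}\to P_{XU}$ and $H(M|W)/n\to R_s$. Then $P_{XY}=Q$, and (14) gives
$$R_0+|\mathcal N|\delta_a\ge R_s+H(Y|X)-H(Y|U)=R_s+I(Y;U|X).$$

It remains to show that $(R_s,R)\in\mathcal E(P_{XU})$. Fix $\delta>0$, take a large $n$ in the subsequence, and run $b$ independent copies of the code with outputs $U_v^n$. As $b\to\infty$, two events hold with probability tending to one:

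- the empirical law is within $\delta/2$ of $P_{XU}$;
- $P(M^b|W^b)\ge2^{-bn(R_s+\delta)}$.

Fix $W^b$ and the private randomness so that both hold with probability at least $1-\delta$. The code is now deterministic, and at most $2^{bn(R_s+\delta)}$ transcripts satisfy the second condition. When its input would violate that condition, the source substitutes a fixed input that satisfies it. Other lengths are handled by ignoring fewer than $n$ letters.

Letting $a\to\infty$ finishes the proof. ∎

### 3) Proof of Corollary 1

*Achievability.* Repeat the given code and compress $U_i^n$ at a rate just above $H(U_i)$. Except with vanishing probability, $M_A$ is a function of the error-free sequences $U_A^n$. By Fano's inequality $H(M_A)\le nH(U_A)+o(n)$, and Theorem 1 gives (5).

*Converse.* Take codes satisfying (1). Let $f_i$ and $g_i$ be the versions of $U_i^n$ computed letterwise from $S_{\le i}^n$ and $S^n_{>i}$. They agree with probability tending to one. Since the inputs are independent, $f_i-(K,M_i)-g_i$. Hence
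$$H(f_i|K,M_i)=H(f_i|K,M_i,g_i)=o(n).$$
It follows that $I(S^n;K,M_A)\ge nH(U_A)-o(n)$, and (13) gives the bound on $R_0$ for messages of any size.

If $U_i$ is a function of $X$, then $f_i$ agrees, with probability tending to one, with a function of $X^n$ of entropy $nH(U_i)$. That function is independent of $K$, so $nR_i\ge H(M_i|K)\ge nH(U_i)-o(n)$. ∎

### 4) Proof of Theorem 4

*Achievability.* Use the scheme of Section IV with $N$ open blocks in their natural order, with no sealed blocks or decoys, and with $\ell=Nn$. The proofs of (10) and (11) do not use noiseless links.

Let $\Omega$ consist of the permutation list and $\bar W$. Permuting a sequence does not change its symmetrized law, so (11) gives, for each $A$,
$$\mathbb E_\Omega\|P_{S^\ell M_A|\Omega}-\mathrm{Sym}(P_{S^\ell M_A|\Omega})\|\le\rho+o(1).$$
Averaged over $\Omega$, the type of $S^\ell$ is within $o(1)$ of its law under $Q^\ell$.

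By Carathéodory's theorem, we can preserve this averaged law and the $|\mathcal A|$ expectations while restricting $\Omega$ to $(\ell+1)^d+|\mathcal A|$ values. Draw $\Omega$ from $O(\log\ell)$ key bits, with error $o(1)$. By convexity,
$$\|P_{S^\ell M_A}-\mathrm{Sym}(P_{S^\ell M_A})\|\le\rho+o(1),$$
and consequently $\|P_{S^\ell}-Q^\ell\|\le\rho+o(1)$.

Let $N$ grow slowly, and handle other lengths as in Step 4. Under the symmetrized law, $M_A$ depends on $S^\ell$ only through its type, so their mutual information is at most $d\log(\ell+1)$. Lemma 1 gives $I(S^\ell;M_A)=o(\ell)$. The key rate tends to $L+3\delta$, and the number of channel uses per letter is at most $\kappa+o(1)$.

*Converse.* Inequality (13) applies as it stands. ∎

### 5) Proof of Theorem 5

*Achievability.* These inequalities and Markov chains define the inner bound proved in [1, Theorem 2].

*Converse.* Let $T$ be a uniform time, $U=M_1$ and $V=(M_2,K,T)$. The required Markov chains hold for $S=S_T$. For any finite-valued $B$ generated by the code, subadditivity of entropy and Lemma 1 give
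$$I(X^n;B)\ge nI(X_T;B,T),\qquad I(S^n;B)\ge nI(S_T;B,T)-o(n).$$

As in [1], the first three constraints follow from $nR_1\ge I(X^n;K,M_1,M_2)$, from $nR_2\ge I(X^n;K,M_2)$, and from (13). For the fourth, we retain the information that $(K,M_1)$ carries about $M_2$:
$$\begin{aligned}n(R_0+R_1)&\ge I(K,M_1;M_2)+I(K,M_1;S^n|M_2)\\&\ge I(X^n;M_2|K)+I(S^n;K,M_1,M_2)-o(n)\\&\ge nI(X;V)+nI(S;U,V)-o(n).\end{aligned}$$
The second line uses $X^n-(K,M_1)-M_2$ and $I(S^n;M_2)=o(n)$.

Given $V=v$, the law of $(S,U)$ satisfies $X-U-Y_2$ with $Y_3$ independent of the rest. Such laws form a connected compact set. Carathéodory's theorem for connected sets therefore reduces $V$ to $d+3$ values while preserving $P_S$, $H(X|V)$, $H(S|V)$, $H(X|U,V)$ and $H(S|U,V)$.

For each remaining $v$, at most $d+2$ values of $U$ preserve $P_{S|V=v}$, $H(X|U,V=v)$ and $H(S|U,V=v)$. Both reductions keep the Markov chains. The alphabets are now bounded, so a convergent subsequence as $n\to\infty$ yields the stated constraints with $S\sim Q$. The same compactness shows that the stated region is closed. ∎
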